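# A SHORT PROOF OF THE KANTOROVICH TYPE THEOREM FOR THE NONLINEAR ABS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang proved that the nonlinear ABS algorithm converges quadratically to a locally unique solution if the Jacobian is Lipschitz continuous and invertible at the initial point, the normalized search directions are bounded, and the initial residual and first step satisfy explicit bounds. A short, self-contained proof of this theorem is given, with the same constants and the same regions of containment and uniqueness. Huang's bounds are shown to imply a condition of the classical form $h\le 1/2$. Each iteration preserves this condition and divides the residual by at least four.

## §1. Introduction

The ABS class of linear solvers is due to Abaffy, Broyden and Spedicato [1]. Abaffy, Galántai and Spedicato [2] extended it to the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T: D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

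and proved local quadratic convergence. We write their algorithm with the index $k$ omitted from the inner quantities.

**Algorithm (NABS).** Given $x_0$, carry out the following steps for $k=0,1,\dots$.

*Step 1.* Put $y_1=x_k$ and $H_1=I$.

*Step 2.* For $j=1,\dots,n$, put $a_j=\nabla f_j(y_j)$, take $z_j$ with $z_j^TH_ja_j\ne0$, and compute

$$d_j=\frac{H_j^Tz_j}{z_j^TH_ja_j},\qquad y_{j+1}=y_j-f_j(y_j)\,d_j. \tag{1.2}$$

When $j<n$, also take $w_j$ with $w_j^TH_ja_j=1$ and compute

$$H_{j+1}=(I-H_ja_jw_j^T)H_j. \tag{1.3}$$

*Step 3.* Put $x_{k+1}=y_{n+1}$.

Local convergence presupposes a solution near $x_0$. Huang [6, Theorems 4.1 and 4.2] obtained a theorem of Kantorovich type, in which the existence of the solution is part of the conclusion. The proof in [6] writes the ABS step as a Newton step plus an error. It bounds the error by inverting the matrix with rows $a_j^T$ and using its triangular factorization. It then compares consecutive steps, which requires solving a rational inequality. Wang and Huang [9] treated Brent's method by a similar conversion. A survey of nonlinear ABS methods is given in [4].

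In this paper we prove Huang's theorem from one identity and two lemmas. The identity says that the linearization of $f_j$ at $y_j$ vanishes at $x_{k+1}$, so Taylor's formula bounds both the step and the new residual directly. The matrix with rows $a_j^T$ is neither inverted nor factorized, and consecutive steps are not compared with each other.

Several ingredients are known. The identity is the basic property of ABS methods [1, 2], and it underlies Gay's description of Brown's method [5]. Lemma 3.1 is the estimate of [6, Lemma 3.3]. Measuring a step by its residual in the Newton equation is the viewpoint of [3], and the induction with nested balls is modelled on Kantorovich's treatment of Newton's method [7, 8]. What we add is a quantity $h_k$ for which this induction works for the ABS algorithm, together with the argument that recovers Huang's theorem from it. No result of these papers is assumed.

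## §2. Preliminaries

As in [6], vectors carry the Euclidean norm and matrices the Frobenius norm. Open and closed balls are written $B$ and $\bar B$. We need just one algebraic fact about the algorithm.

**Property 2.1.** *In each iteration,*

$$f_j(y_j)+a_j^T(x_{k+1}-y_j)=0,\qquad 1\le j\le n. \tag{2.1}$$

**Proof.** The choice of $w_j$ gives $H_{j+1}a_j=0$. By (1.3), $H_ia_j=0$, and hence $a_j^Td_i=0$, for all $i>j$. Also $a_j^Td_j=1$. Now multiply $x_{k+1}-y_j=-\sum_{i\ge j}f_i(y_i)d_i$ by $a_j^T$. ∎

## §3. One Iteration of the Algorithm

The following assumptions, which are those of [6], are in force from now on.

**(A1)** $F$ is continuously differentiable on an open convex set $D_0\subset D$, and $\|F'(u)-F'(v)\|\le K_0\|u-v\|$ for $u,v\in D_0$.

**(A2)** $x_0\in D_0$, the matrix $F'(x_0)$ is invertible, and $\|F'(x_0)^{-1}\|\le b_0$.

**(A3)** In every iteration the parameters are chosen as Step 2 requires, and $\|[d_1,\dots,d_n]\|\le\Gamma$, with $\Gamma$ independent of $k$.

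From (A3) we use only the bound $\|d_j\|\le\Gamma$. From (A1) we have Taylor's estimate

$$\|F(v)-F(u)-F'(u)(v-u)\|\le\tfrac12K_0\|v-u\|^2,\qquad u,v\in D_0, \tag{3.1}$$

which holds in particular for each component.

Fix $r_0>0$ with $\Omega=\bar B(x_0,2r_0)\subset D_0$, and put

$$K_1=\max_{\Omega}\|F'\|,\qquad K_3=(1+\Gamma K_1)^{n-1},\qquad c=\frac{K_3-1}{K_1},\qquad L=\sqrt n\,K_0 .$$

Write $\varepsilon_k=\|F(x_k)\|$.

**Lemma 3.1.** *If $\bar B(x_k,c\varepsilon_k)\subset\Omega$, then $\|y_j-x_k\|\le c\varepsilon_k$ for $1\le j\le n$.*

**Proof.** Let $u_j=\varepsilon_k+K_1\|y_j-x_k\|$. We show by induction that $u_j\le(1+\Gamma K_1)^{j-1}\varepsilon_k$, which is clear for $j=1$. If this holds for some $j\le n$, then $u_j\le K_3\varepsilon_k$, that is, $\|y_j-x_k\|\le c\varepsilon_k$. Hence $y_j\in\Omega$ and $|f_j(y_j)|\le u_j$. By (1.2), $u_{j+1}\le(1+\Gamma K_1)u_j$. ∎

When $F'(x_k)$ is invertible, define

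$$\mu_k=\|F'(x_k)^{-1}\|,\qquad \lambda_k=\mu_k+\tfrac32c,\qquad \delta_k=(\mu_k+\tfrac12c)\,\varepsilon_k,\qquad h_k=L\lambda_k^2\varepsilon_k .$$

The condition to be carried from one iteration to the next is

$$F'(x_k)\ \text{is invertible},\qquad \bar B(x_k,2\delta_k)\subset\Omega,\qquad h_k\le\tfrac12. \tag{C$_k$}$$

For $n=1$ the algorithm is Newton's method, $c=0$, and this is Kantorovich's condition.

**Lemma 3.2.** *Condition* (C$_k$) *implies* (C$_{k+1}$) *and the estimates*

$$\|x_{k+1}-x_k\|\le\delta_k,\qquad \varepsilon_{k+1}\le\tfrac12L\lambda_k^2\varepsilon_k^2\le\tfrac14\varepsilon_k,\qquad \delta_{k+1}\le\tfrac12\delta_k. \tag{3.2}$$

**Proof.** We drop the index $k$ and write $+$ for $k+1$. Put $\Delta=x_+-x$ and $s=\|\Delta\|+c\varepsilon$. Lemma 3.1 applies because $c\varepsilon\le2\delta$. It gives $\|y_j-x\|\le c\varepsilon$ and $\|x_+-y_j\|\le s$ for $j\le n$.

(i) *The step.* By (2.1),

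$$f_j(x)+\nabla f_j(x)^T\Delta=\big[f_j(x)-f_j(y_j)-a_j^T(x-y_j)\big]+\big(\nabla f_j(x)-a_j\big)^T\Delta .$$

The two terms on the right have absolute values at most $\frac12K_0(c\varepsilon)^2$ and $K_0c\varepsilon\|\Delta\|$. Therefore

$$\|F(x)+F'(x)\Delta\|\le Lc\varepsilon\big(\|\Delta\|+\tfrac12c\varepsilon\big)\le Lc\varepsilon s, \tag{3.3}$$

and so $\|\Delta\|\le\mu\varepsilon+\mu Lc\varepsilon s$. Since $\mu+c=\lambda-c/2$ and $\mu L\varepsilon\le h/\lambda\le1/(2\lambda)$, we get

$$s\le\Big(1-\frac{c}{2\lambda}\Big)\lambda\varepsilon+\frac{c}{2\lambda}\,s .$$

As $c<2\lambda$, this yields $s\le\lambda\varepsilon$, that is, $\|\Delta\|\le\delta$. In particular $x_+\in\Omega$.

(ii) *The residual.* By (2.1) and (3.1), $|f_j(x_+)|\le\frac12K_0\|x_+-y_j\|^2\le\frac12K_0s^2$. Hence

$$\varepsilon_+\le\tfrac12L\lambda^2\varepsilon^2=\tfrac12h\varepsilon\le\tfrac14\varepsilon .$$

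(iii) *The inverse.* The matrix $G=F'(x)^{-1}(F'(x)-F'(x_+))$ satisfies $\|G\|\le\mu K_0\delta\le h\le\frac12$. Thus $F'(x_+)=F'(x)(I-G)$ is invertible, and the identity $F'(x_+)^{-1}=F'(x)^{-1}+GF'(x_+)^{-1}$ gives $\mu_+\le2\mu$.

From $\mu_+\le2\mu$ and $\varepsilon_+\le\varepsilon/4$ we obtain $h_+\le h$ and $\delta_+\le\delta/2$. Finally, $\|\Delta\|\le\delta$ gives $\bar B(x_+,2\delta_+)\subset\bar B(x,2\delta)\subset\Omega$. ∎

## §4. The Kantorovich Type Convergence Theorem

We first prove convergence under (C$_0$), and then deduce Huang's theorem.

**Theorem 4.1.** *Assume* (A1)–(A3) *and* (C$_0$). *Then the iterates $x_k$ lie in $\bar B(x_0,2\mu_0\varepsilon_0)$ and converge to a solution $x^*$ of* (1.1).

**Proof.** By Lemma 3.2, (C$_k$) and (3.2) hold for all $k$. Thus $\|x_{k+1}-x_k\|\le2^{-k}\delta_0$ and $\varepsilon_k\le4^{-k}\varepsilon_0$, so $x_k$ converges to a zero of $F$ in $\Omega$.

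With $t=2^{-k}$, summing the steps gives $\|x_k-x_0\|\le2(1-t)\lambda_0\varepsilon_0$. By (3.1) and $2K_0\lambda_0^2\varepsilon_0\le2h_0\le1$,

$$\|F'(x_0)(x_k-x_0)\|\le\varepsilon_0+\varepsilon_k+\tfrac12K_0\|x_k-x_0\|^2\le\big[1+t^2+(1-t)^2\big]\varepsilon_0\le2\varepsilon_0 .$$

Hence $\|x_k-x_0\|\le2\mu_0\varepsilon_0$. ∎

To state Huang's theorem we need the remaining constants of [6]. Let $r_1,\alpha>0$ be any numbers such that $\bar B(x_0,r_1)\subset D_0$ and, for all $\xi_1,\dots,\xi_n\in B(x_0,r_1)$, the following inverse exists and satisfies

$$\big\|[\nabla f_1(\xi_1),\dots,\nabla f_n(\xi_n)]^{-1}\big\|\le\alpha. \tag{4.1}$$

Such numbers exist by (A2) and the continuity of $F'$ and of matrix inversion. With the convention $1/0=\infty$, put

$$r=\min\{r_0,r_1\},\qquad K_2=\min\Big\{r,\frac1{\alpha L}\Big\},\qquad K_5=\max_{\bar B(x_0,2r)}\|F\|,$$

$$\beta=\frac{2\alpha LK_3\varepsilon_0}{K_1},\qquad K_4=\frac{\alpha}{1-\beta},\qquad M=LcK_4\Big(\alpha+\frac c2\Big).$$

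The first bound in (4.3) below ensures $\beta<1$. In [6] the numerator of $K_4$ is printed as $\|F'(x_k)^{-1}\|$, for which $\alpha$ is the uniform bound. The proof below needs only $K_4\ge\mu_0$, so it also covers the printed value at $k=0$.

**Theorem 4.2** (Huang [6, Theorems 4.1 and 4.2]). *Assume* (A1)–(A3), *and let*

$$b_0K_0\|x_1-x_0\|\le\tau<\tfrac12, \tag{4.2}$$

$$\|F(x_0)\|<\min\Big\{\frac{K_1K_2}{2K_3},\ \frac{1-2\tau}{8MK_1},\ \frac{\tau r}{b_0+MK_5}\Big\}. \tag{4.3}$$

*Then* (1.1) *has exactly one solution $x^*$ in $\bar B(x_0,r_1)$. The iterates $x_k$ lie in $B(x_0,r)$ and converge Q-quadratically to $x^*$.*

**Proof.** We verify (C$_0$). The first and third bounds in (4.3) give $c\varepsilon_0<r/2$ and $\mu_0\varepsilon_0<r/2$. Hence $2\delta_0<2r_0$, and it remains to show that $h_0\le\frac12$.

If $n=1$, then $c=0$ and $|x_1-x_0|=\mu_0\varepsilon_0$, so $h_0=\mu_0K_0|x_1-x_0|<\frac12$ by (4.2).

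If $n\ge2$, the Cauchy–Schwarz inequality, applied at $k=0$, gives

$$K_1c\ge K_1\Gamma\ge a_1^Td_1=1,\qquad K_1\mu_0\ge\operatorname{tr}\big(F'(x_0)F'(x_0)^{-1}\big)\ge2,\qquad \lambda_0^2\le\tfrac{13}4(\mu_0^2+c^2).$$

Since $\alpha\ge\mu_0$ and $K_4\ge\mu_0$,

$$MK_1\ge L\big[(K_1c)\mu_0^2+\tfrac12(K_1\mu_0)c^2\big]\ge L(\mu_0^2+c^2)\ge\tfrac4{13}L\lambda_0^2 .$$

The second bound in (4.3) now gives $h_0\le\frac{13}4MK_1\varepsilon_0\le\frac{13}{32}<\frac12$.

By Theorem 4.1, the iterates converge to a solution $x^*$, and both they and $x^*$ lie in $\bar B(x_0,2\mu_0\varepsilon_0)\subset B(x_0,r)$.

Let $u\in\bar B(x_0,r_1)$. The mean value theorem gives $f_j(u)=\nabla f_j(\xi_j)^T(u-x^*)$, where $\xi_j=x^*+t_j(u-x^*)$ and $0<t_j<1$. These points lie in $B(x_0,r_1)$, so (4.1) yields

$$\|u-x^*\|\le\alpha\|F(u)\|. \tag{4.4}$$

This proves uniqueness. Finally, $\mu_k\le\alpha$ by (4.1), and $\varepsilon_k\le K_1\|x_k-x^*\|$. Taking $u=x_{k+1}$ in (4.4) and using (3.2), we obtain for every $k$

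$$\|x_{k+1}-x^*\|\le\alpha\varepsilon_{k+1}\le\tfrac12\alpha L\big(\alpha+\tfrac32c\big)^2K_1^2\,\|x_k-x^*\|^2 . \qquad ∎$$

**Remark 4.1.** In [6] the radius $r_0$ must also satisfy $\|F\|\le2\|F(x_0)\|$ on $B(x_0,r_0)$. We have not used this requirement. For $n\ge2$ we have not used the bound on $\|x_1-x_0\|$ either, so (4.3) with any $\tau\in(0,\frac12)$ is sufficient.

**Remark 4.2.** The theorems of [6] specify no constant for the quadratic rate, but the proof there produces $\frac32\alpha K_0+MK_1^2$. This too can be recovered. Under the hypotheses of Theorem 4.2, put $\Delta=x_{k+1}-x_k$, $\rho=F(x_k)+F'(x_k)\Delta$ and $q=\|\Delta\|+\frac12c\varepsilon_k$. By (3.3), $\|\rho\|\le Lc\varepsilon_kq$. Hence $q\le(\alpha+\frac12c)\varepsilon_k+\beta q$, and so $\alpha\|\rho\|\le M\varepsilon_k^2$. Since

$$F'(x_k)(x_{k+1}-x^*)=\rho-\big[F(x_k)+F'(x_k)(x^*-x_k)\big],$$

estimate (3.1) gives $\|x_{k+1}-x^*\|\le(\frac12\alpha K_0+MK_1^2)\|x_k-x^*\|^2$.
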